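# Near-Optimal Scheduling of Arbitrarily Dependent Media Packets with Additive Transmission Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the causal scheduling of interdependent, delay-sensitive media packets over a time-varying lossy channel, with the aim of minimizing expected distortion plus transmission cost. The dependency graph is arbitrary. We assume that costs add over packets, that acknowledgements are immediate, and that the channel state is observed and unaffected by the scheduler. We first prove an exact separation principle: the optimal policy is a single-packet threshold rule driven by suitable random sensitivities. Our main result is a scheduler whose cost is within a factor $1+\varepsilon$ of the best causal policy, plus an inverse-polynomial fraction of the largest distortion. It needs only a simulator of the environment. For fixed $\varepsilon$ it runs in polynomial time when the cost per delivery of each packet varies by a bounded factor, and in quasi-polynomial time otherwise. Unknown Markov channels and data sizes can be learned online at a sublinear extra cost. Finally, exact optimization is PSPACE-hard, and for every nonlinear convex energy function some constant-factor approximation is NP-hard.

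## I. INTRODUCTION

A video packet is useful only if the packets from which it was predicted also arrive. On a wireless link, the cost of delivering those packets changes from slot to slot, and some of them expire before others exist. The value of a transmission therefore depends on future decisions about many other packets. Table 1 summarizes how earlier work handles this coupling.

Table 1. Scheduling methods for interdependent media data

| Methods | Transmission cost | Acknowledgement | Guarantee |
|---|---|---|---|
| [3] | Additive | Delayed | Local optimum among independent per-packet policies |
| [4] | Additive | Delayed | Optimum in the same class, by branch and bound |
| [2] | Convex | Immediate | Dynamic program, exponential in the number of ancestors |
| [1] | Convex | Immediate | Low complexity, no error bound under dependencies |
| Proposed | Additive | Immediate | Approximation scheme against all causal policies (Theorem 2) |

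In the rate-distortion framework of Chou and Miao [3], each data unit (DU) receives a *sensitivity* and is then scheduled on its own. Iterating this step gives a local optimum. Röder et al. [4] search the same class of policies exactly. De Vleeschouwer and Frossard [5] point out that this class is restrictive, and allow one DU's schedule to react to the acknowledgements of others.

Fu and van der Schaar [1][2] add a time-varying channel and ask for the optimal foresighted policy. Their goal is to split the joint decision into single-DU decisions that can be learned online. Under dependencies, however, the state must record the fate of all ancestors. The method of [2] is exponential in their number, and [1] removes them from the state by an approximation whose error is not bounded.

General methods for multistage problems do not fill this gap. Sampled scenario trees [6] grow exponentially with the horizon. Chen and Goldberg [7] avoid this growth for optimal stopping, which corresponds to one packet, using a flow formulation and nested simulation. Cetin et al. [8] and Zhang and Jaillet [9] run gradient methods recursively on simulated futures. The closest result, in [8], treats online bipartite independent set, which is complementary to our problem with lossless one-slot windows. Its error is additive and its degrees are bounded, whereas a reference frame can have any number of descendants.

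In summary, we know of no efficient scheduler with a near-optimality guarantee for arbitrary dependencies. We give one for additive costs and immediate acknowledgements, and show why additivity is needed.

- **Separation (Theorem 1).** If sensitivities may depend on the realization of the environment, single-packet threshold decisions are exactly optimal.
- **Approximation (Theorem 2).** For a fixed table of channel states and polynomially bounded integer impacts, a factor $1+\varepsilon$ is achievable in polynomial time. The exponent does not depend on the graph, the number of packets or the horizon.
- **Learning (Theorem 3).** If the Markov channel and the size distributions are unknown, $G$ groups of pictures (GOPs) cost an extra $O(\sqrt{G\log G})$.
- **Limits (Theorems 4 and 5).** Exact scheduling is PSPACE-hard. No nonlinear convex energy function admits an approximation scheme for arbitrary graphs unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

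The algorithm has two parts. The first assigns distortion to packets greedily, in time order, so that competition among packets requires no nested simulation. The second arranges these greedy updates on a diagonal band of a grid, where a counting argument shows that a random cell yields a near-optimal policy. Boosting greedy solutions by repeated passes or auctions is known for matchings and matroids [10][11][12]. We also borrow geometric scaling from local covering algorithms [13] and recursive evaluation from [7][8][9].

Section II gives the model and Section III the separation principle. Section IV develops the scheduler and its learning version. Section V proves the hardness results, and Section VI concludes.

## II. TRAFFIC AND CHANNEL CHARACTERISTICS

Additive costs do not couple different GOPs. We therefore consider one GOP, with packets $i\in[n]$ and slots $t=1,\dots,T$, and we do not discount.

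### A. Attributes of the packets

*Scenario:* The environment is a random sequence $\omega=(\xi_1,\dots,\xi_{T+1})$ with finitely many values, each of positive probability. Its law is arbitrary and unaffected by the scheduler. The history $H_t=(\xi_1,\dots,\xi_t)$ is known at the start of slot $t$.

*Opportunities:* An opportunity $a=(i,t,\mu)$ is a way to send packet $i$ in slot $t$ using mode $\mu\in\{1,\dots,A\}$, for example a power level. Its cost $c_a>0$ and success probability $p_a$ are known functions of $H_t$. Its success indicator $R_a$ is determined by $H_{t+1}$, and $p_a=\Pr(R_a=1\mid H_t)$. The modes are ordered by reliability:

$$R_{i,t,1}\ge R_{i,t,2}\ge\dots\ge R_{i,t,A}.\tag{1}$$

Arrival times, deadlines, outages and random DU sizes are expressed by setting $p_a=0$. Such opportunities are ignored throughout. We write $\mathcal A_i$ for the opportunities of packet $i$, and we order all opportunities lexicographically by $(t,i,\mu)$.

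*Distortion:* Losing the set $L\subseteq[n]$ causes distortion $D(L)\in[0,M]$, which may depend on $\omega$. We assume that $D(\emptyset)=0$ and that $D$ is nondecreasing and submodular. Submodularity means that $D(L\cup\{i\})-D(L)$ does not increase as $L$ grows.

This includes the dependency model of [1]. There, DU $f$ has $l_f\ge1$ packets, each with impact $q_f\ge0$. If the delivered set $Y$ contains $y_f$ of them, the quality is

$$Q(Y)=\sum_f q_f\,y_f\prod_{f'\prec f}\phi_{f'}(l_{f'}-y_{f'}),\tag{2}$$

where $f'\prec f$ ranges over the ancestors of $f$. We take each dependency factor $\phi_f$ to be nonnegative, nonincreasing and convex, with $\phi_f(0)=1$. Examples are $e^{-\beta z}$ and the all-or-nothing factor $\mathbf 1\{z=0\}$.

**Lemma 1 (Dependencies give submodular distortion):** For every dependency graph, $D(L)=Q([n])-Q([n]\setminus L)$ is nondecreasing and submodular.

*Proof:* Each factor in (2) is a nonnegative, nondecreasing, supermodular function of $Y$. These properties are preserved by sums. They are also preserved by products, because the increment of $F_1F_2$ on adding $i\notin Y$ is

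$$[F_1(Y+i)-F_1(Y)]F_2(Y+i)+F_1(Y)[F_2(Y+i)-F_2(Y)],$$

which is nonnegative and nondecreasing in $Y$. Taking complements gives the claim. ∎

### B. Scheduling policies

In each slot, a policy $\pi$ uses at most one opportunity for each undelivered packet, based on $H_t$. If $L$ is the set it fails to deliver, its cost is

$$J(\pi)=\mathbf E\Big[\sum_{a\text{ used}}c_a+D(L)\Big],\qquad \mathrm{OPT}=\min_\pi J(\pi).$$

For (2), minimizing $J$ is equivalent to maximizing quality minus transmission cost.

For $a$ in slot $t$, define the *cost per delivery* $e_a=c_a/p_a$ and the operator $\mathbf E_aX=\mathbf E[X\mid H_t,R_a=1]$. Let $d_a$ indicate that $a$ is used and succeeds. The use of $a$ is decided from $H_t$, so for every function $X$ of the scenario,

$$\mathbf E[d_aX]=\mathbf E[d_a\mathbf E_aX],\qquad \mathbf E\sum_{a\text{ used}}c_a=\sum_a\mathbf E[d_ae_a],\qquad \sum_{a\in\mathcal A_i}d_a=\mathbf 1\{i\notin L\}.\tag{3}$$

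Our running example is the *standard model*. The quality is (2), and the DU sizes are independent and revealed on arrival. An independent finite-state Markov channel $h_t$ is observed. Between a packet's arrival and its deadline, $c_a=c_\mu(h_t)$ and $R_a=\mathbf 1\{V_{i,t}\le p_\mu(h_t)\}$, where the $V_{i,t}$ are independent uniform variables and $p_1\ge\dots\ge p_A$.

A real transmitter sees only the outcomes of its own attempts. In the standard model it can draw the remaining indicators from their conditional law, so it can implement every policy defined above. The undiscounted problem of [1] with linear energy is the case of one lossless mode.

## III. SEPARATION FOR INTERDEPENDENT PACKETS

**Theorem 1 (Separation principle for arbitrary dependencies):** In the model of Section II, there are sensitivities $s_i(\omega)\ge0$ such that:

1. $\sum_{i\in L}s_i\le D(L)$ for every $L$ and $\omega$;
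2. $\mathbf E_as_i\le e_a$ for every $a\in\mathcal A_i$ and every history;
3. $\mathrm{OPT}=\sum_i\mathbf Es_i$;
4. it is optimal to send each undelivered packet $i$ in the most reliable current mode with $\mathbf E_as_i=e_a$, and to wait if there is none.

*Proof:* See Appendix A.

*Remark 1:* Consider packet $i$ alone, with penalty $s_i$ if it is lost. By (3) and item 2, every policy for this problem costs at least $\mathbf Es_i$, and the rule in item 4 attains this value. The joint optimum is therefore the sum of $n$ single-packet optima. Ties must be broken toward transmission, as in item 4.

*Remark 2:* The sensitivities in [3] are numbers. Here they are functions of the whole scenario, and in general they are too large to tabulate. The next section evaluates approximate sensitivities only on the scenarios it samples.

## IV. NEAR-OPTIMAL PACKET SCHEDULING

### A. Main result

We assume a simulator that draws $\omega$ conditionally on $H_t$ and $R_a=1$, for any opportunity $a$ in slot $t$. This is immediate in the standard model. Running time counts arithmetic operations, random draws, simulator calls and evaluations of $D$.

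Let $\underline e_i>0$ and $\Lambda\ge1$ be known numbers such that

$$\underline e_i\le e_a\le\Lambda\,\underline e_i\qquad\text{for all }a\in\mathcal A_i\text{ with }p_a>0.$$

This condition places no restriction on outages or on the relative costs of different packets.

**Theorem 2 (Approximation scheme):** In the model of Section II, let $0<\varepsilon\le1$ and $0<\eta\le M$, and put $Z=2nTAM/(\varepsilon\eta)$. There is a randomized causal scheduler with expected cost at most

$$(1+\varepsilon)\,\mathrm{OPT}+\eta$$

and running time $(Z\log_2 2\Lambda)^{O(\varepsilon^{-3}\log 2\Lambda)}$.

**Corollary 1:** Fix $\varepsilon$.

(i) Consider the standard model with a fixed table $(c_\mu(h),p_\mu(h))$, and with positive integer impacts, maximum sizes and horizon written in unary. Expected cost $(1+\varepsilon)\mathrm{OPT}$ is achievable in polynomial time, for every dependency graph, all deadlines and all transition probabilities.

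(ii) Without any bound on $\Lambda$, the guarantee of Theorem 2 is achievable in time $Z^{O(\varepsilon^{-3}\log Z)}$.

*Proof:* (i) Here $\Lambda$ is constant and $M$ is polynomial. Losing the first packet causes distortion at least one, so (3) gives $\mathrm{OPT}\ge\min\{1,\min_{\mu,h}c_\mu(h)/p_\mu(h)\}$. Apply Theorem 2 with accuracy $\varepsilon/2$ and with $\eta$ equal to $\varepsilon/2$ times this constant.

(ii) The optimal policy in Theorem 1 uses only opportunities with $e_a=\mathbf E_as_i\le M$, so we may discard the others. Raise each $e_a$ below $\eta/(2n)$ to that value. By (3), this adds at most $\eta/2$ to the cost of any policy. Now $\Lambda\le2nM/\eta$. Apply Theorem 2 and rescale $\eta$. ∎

We prove Theorem 2 in the next two subsections.

### B. Updating the sensitivities

Let $L_0(\omega)$ be the set of packets with no successful opportunity. Every policy loses these packets. Replacing $D(L)$ by $D(L\cup L_0)-D(L_0)$ preserves our assumptions and lowers all costs by the same nonnegative constant. We may therefore assume that $D(L_0)=0$. Set

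$$\delta=\frac1{\lceil8/\varepsilon\rceil},\qquad \bar\jmath=\lceil\log_2\Lambda\rceil,\qquad \beta_i^j=\frac{2^j\delta\,\underline e_i}{3}\quad(j=0,\dots,\bar\jmath).$$

Each call of Algorithm 1 below has its own independent coins $U_i^j$, uniform on $(0,1)$. We append them to the scenario. They are not part of any history, and $\mathbf E$ and $\mathbf E_a$ average over them.

The estimate $\hat{\mathbf E}_aX$ is the mean of $X$ over $N$ scenarios drawn given $H_t$ and $R_a=1$. Every estimate has its own independent list of samples for each $a$ and each value of $H_t$. These lists form the *sample table*. Once the table is fixed, each estimate is a function of $H_t$.

The update acts on a vector $S\ge0$ of sensitivities and a set $B\supseteq L_0$ of packets whose loss has already been accounted for. Both are functions of the scenario. The update also declares some opportunities *open*, meaning that they are worth using.

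**Definition (Critical opportunity):** An opportunity $a\in\mathcal A_i$ is critical in a scenario if it is the last opportunity of $i$ with $R_a=1$, and no currently open opportunity of $i$ succeeds.

---

**Algorithm 1: One update of the sensitivities**

**Input:** $S$ and $B$. Initially no opportunity is open.

**Step 1.** Open each $a\in\mathcal A_i$ with $\hat{\mathbf E}_aS_i\ge(1-\delta)e_a$.

**For** phases $j=0,\dots,\bar\jmath$, perform Steps 2 and 3.

**Step 2 (sweep).** Set $\Delta^j=0$. For each $a=(i,t,\mu)$ in order, compute, using the current $B$,

$$\sigma_a=\mathbf 1\{a\text{ is critical}\}\,\big(D(B\cup\{i\})-D(B)\big),$$

$$b_a=\sum_{t'<t}\sum_\nu R_{i,t',\nu}\,w_{i,t',\nu}+\sum_{\nu<\mu}w_{i,t,\nu},$$

$$w_a=\min\{\hat{\mathbf E}_a\sigma_a,\ \beta_i^j-b_a\},\qquad \theta_a=w_a/\hat{\mathbf E}_a\sigma_a,$$

with $\theta_a=1$ if the denominator is zero. If $a$ is critical and $U_i^j\le\theta_a$, set $\Delta_i^j=\sigma_a$ and add $i$ to $B$.

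**Step 3.** Put $W_i^j=\sum_{a\in\mathcal A_i}R_aw_a$. Open each $a\in\mathcal A_i$ with $\hat{\mathbf E}_a[W_i^0+\dots+W_i^j]\ge\delta e_a/3$.

**Return** $S+\Delta$, where $\Delta=\sum_j\Delta^j$, the final set $B'$, and the open opportunities.

---

A packet that joins $B$ is credited with its marginal distortion. The number $w_a$ estimates this credit in advance, and $\beta_i^j$ caps the sum of these estimates along a scenario.

Criticality depends on the future, but $w_a$, $\theta_a$ and the open status of $a$ depend only on $H_t$. Each update therefore defines a causal policy: *send each undelivered packet in its most reliable open mode, and wait if there is none.*

For a fixed table, let $\zeta(\omega)$ be the sum of the errors $|\hat{\mathbf E}_aX-\mathbf E_aX|$ over all estimates along $\omega$, in all calls. Write $|S|=\sum_iS_i$.

**Lemma 2 (Properties of one update):** Fix the sample table. The policy $\pi$ defined by an update satisfies

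$$J(\pi)\le\frac{\mathbf E|S|}{1-\delta}+\mathbf ED(B')+\frac3\delta\,\mathbf E|\Delta|+\frac6\delta\,\mathbf E\zeta.\tag{4}$$

Moreover, for every $a\in\mathcal A_i$ and every history,

$$\mathbf E_a[S_i+\Delta_i]\le\max\{\mathbf E_aS_i,\ e_a+2\mathbf E_a\zeta\}.\tag{5}$$

*Proof:* See Appendix B.

### C. Combining the updates

Simply iterating the update would count each credit twice in (4), once in $S$ and once in $D(B')$. This would lose a factor of two. To avoid the loss, we keep several vectors and several sets and pair them along a band.

---

**Algorithm 2: Packet scheduling on a band**

**Initialize:** Let $m=2/\delta^2$, $K=m/\delta$ and $\Gamma=\{(r,k)\in[K]^2:|r-k|\le m\}$. Each row $r$ has a vector $S^r=0$, and each column $k$ has a set $B^k=L_0$.

**For** each cell $\kappa=(r,k)\in\Gamma$, in order of increasing $r+k$: apply Algorithm 1 to $(S^r,B^k)$ and replace this pair by the output. Denote the increment by $\Delta^\kappa$ and the policy by $\pi_\kappa$.

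**Schedule** with $\pi_\kappa$ for a uniformly random cell $\kappa$.

---

These algorithms define functions of the scenario. They are evaluated only where needed, as described at the end of this subsection.

Let $F_\kappa=\mathbf E|\Delta^\kappa|$ and $F=\sum_\kappa F_\kappa$.

**Lemma 3 (Total credit):** For every fixed table, $F\le K(\mathrm{OPT}+2n\mathbf E\zeta)$.

*Proof:* Take a deterministic optimal policy, with lost set $L$ and delivery indicators $d_a$. We split the credits according to whether their packet lies in $L$.

Within a column, a packet receives positive credit at most once. The credit is its marginal distortion with respect to a set containing all packets added earlier. By submodularity and telescoping, the credits of the packets in $L$ total at most $D(L)$ in each column.

Within a row, induction on (5) gives $\mathbf E_aS_i^r\le e_a+2\mathbf E_a\zeta$ for the final vector. By (3),

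$$\mathbf E\sum_{i\notin L}S_i^r=\sum_i\sum_{a\in\mathcal A_i}\mathbf E[d_a\mathbf E_aS_i^r]\le\sum_a\mathbf E[d_ae_a]+2n\mathbf E\zeta.$$

Summing over the $K$ columns and the $K$ rows proves the claim. ∎

*Proof of Theorem 2:* We bound the cost, the sampling error and the running time in turn.

*Cost.* Sum (4) over $\Gamma$. Since $D(L_0)=0$, the value $D(B')$ at a cell equals the total credit issued so far in its column. The credit of cell $(r,k)$ therefore appears:

- in the input vector of at most $r+m-k$ later cells of its row;
- in the term $D(B')$ of at most $k+m-r+1$ cells of its column.

These two numbers add up to $2m+1$, wherever the cell lies. Hence

$$\sum_\kappa J(\pi_\kappa)\le\Big(\frac{2m+1}{1-\delta}+\frac3\delta\Big)F+\frac6\delta|\Gamma|\,\mathbf E\zeta.$$

We have $|\Gamma|=K(2m+1)-m(m+1)\ge(1-\delta)K(2m+1)$ and $3/(\delta(2m+1))\le\delta$. Since $\delta\le1/8$, we also have $(1+\delta)/(1-\delta)^2\le1+4\delta\le1+\varepsilon$. Lemma 3 now gives

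$$\frac1{|\Gamma|}\sum_\kappa J(\pi_\kappa)\le(1+\varepsilon)\mathrm{OPT}+\Big(4n+\frac6\delta\Big)\mathbf E\zeta.\tag{6}$$

*Sampling error.* At most $K^2(2\bar\jmath+3)nTA$ estimates are made along a scenario. Each averages a function with values in $[0,M']$, where $M'=(K+(\bar\jmath+1)TA)M$. This function depends only on lists from earlier steps, or from earlier opportunities in the same sweep. It is thus independent of the list used to average it, and the expected absolute error is at most $M'/\sqrt N$. Some $N$ polynomial in $Z$ and $\bar\jmath+1$ makes the last term of (6), averaged over the table, at most $\eta$.

*Running time.* We generate each sample list on first use and store it. Cells with equal $r+k$ do not depend on one another, and each call has $2\bar\jmath+3$ steps. All steps therefore fall into $(2K-1)(2\bar\jmath+3)$ levels.

Let $C_\ell$ be the time needed to compute all quantities of the first $\ell$ levels on one scenario. For level $\ell$, we evaluate the first $\ell-1$ levels on that scenario and on at most $KnTAN$ samples. This clearly suffices for Steps 1 and 3.

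It also suffices for a sweep. A sample drawn for an opportunity $a$ in slot $t$ shares the history $H_t$ with the current scenario. It therefore shares every $\theta_{a'}$ with $a'$ preceding $a$, and these values have already been computed. Criticality and the initial set $B$ on the sample come from lower levels. So the sweep up to $a$ can be replayed on the sample with no further recursion. Consequently,

$$C_\ell\le(1+KnTAN)\big(C_{\ell-1}+\mathrm{poly}(Z,\bar\jmath+1)\big).$$

There are $O(\varepsilon^{-3}\log2\Lambda)$ levels, which gives the stated bound. In slot $t$ the scheduler needs only the open statuses at $H_t$, and it computes them from samples without knowing the actual future. ∎

### D. Online learning

Consider $G$ GOPs in the standard model. A new GOP starts every $T_0$ slots, and its arrivals and deadlines lie within $T$ slots of its start. The channel is a time-homogeneous chain on $\mathcal H$. Each GOP has $N_0$ DUs. Their sizes are independent, with a law on $\{1,\dots,l_{\max}\}$ that depends only on the position within the GOP. The transition matrix and the size laws are unknown. The other model data are known.

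Let $\nu=\lceil T/T_0\rceil$ and $k_0=|\mathcal H|^2+N_0l_{\max}$. Let $J_{\max}=M+nT\max_{\mu,h}c_\mu(h)$, which bounds the cost of one GOP. Let $\mathrm{OPT}_G$ be the optimal expected total cost when the statistics are known.

**Theorem 3 (Unknown environments):** In this setting there is a scheduler, with the running time of Theorem 2 per GOP, whose expected total cost is at most

$$(1+\varepsilon)\mathrm{OPT}_G+\eta G+3J_{\max}\sqrt{\tfrac12\,\nu k_0\,G\ln(GT+1)}.$$

*Proof:* See Appendix C.

*Remark 3:* No mixing assumption is needed. The scheduler simulates a Bayesian predictive law. This law is not Markov in the channel state, which Theorem 2 permits.

## V. LIMITS OF EFFICIENT SCHEDULING

Both results below use single-packet DUs, all-or-nothing decoding and one-slot windows. Their dependencies reach beyond the window. Our model allows this, whereas [1] requires a DU and its direct parents to share a window.

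**Theorem 4 (Exact scheduling):** Deciding whether an optimal policy sends the first packet is PSPACE-hard. This holds in the standard model with equal impacts, one mode, $\Lambda=1$, and three channel states with time-varying transition probabilities.

*Proof:* See Appendix D.

**Theorem 5 (Nonlinear energy):** Fix a nondecreasing, convex, nonlinear function $\rho:\mathbb Z_{\ge0}\to\mathbb Q_{\ge0}$ with $\rho(0)=0$. Suppose that sending $y$ packets in a slot costs $\rho(y)$. There is an $\varepsilon_\rho>0$ such that approximating the optimal cost within $1+\varepsilon_\rho$ is NP-hard. This holds on a constant lossless channel, with bounded impacts and at most two ancestors per packet.

*Proof:* See Appendix E.

*Remark 4:* Together with Corollary 1, this gives a dichotomy for arbitrary dependency graphs. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a fixed convex energy function admits a polynomial-time approximation scheme exactly when it is linear.

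## VI. CONCLUSIONS

With additive costs and immediate acknowledgements, scheduling under arbitrary dependencies separates exactly into single-packet threshold decisions. For a fixed table of channel states and polynomially bounded integer impacts, near-optimal decisions can be computed in polynomial time, and unknown Markov statistics can be learned online. Exact optimization and nonlinear convex energy are both provably hard.

The exponent in Theorem 2 is large, so the scheduler establishes tractability and is not a real-time design. It remains open whether the dependence of the exponent on $\Lambda$ can be removed, and what can be achieved with delayed acknowledgements.

## APPENDIX

### A. Proof of Theorem 1

Consider the finite linear program with variables $x_a(H_t)\ge0$ and $y_L(\omega)\ge0$:

$$\min\ \mathbf E\Big[\sum_ac_ax_a+\sum_LD(L)y_L\Big]\quad\text{subject to}\quad\sum_{a\in\mathcal A_i}R_ax_a+\sum_{L\ni i}y_L\ge1\quad\forall i,\omega.$$

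Every policy gives a feasible point, so the value is at most OPT. With multipliers $\Pr(\omega)s_i(\omega)$, the dual maximizes $\sum_i\mathbf Es_i$ subject to items 1 and 2. By strict complementarity [14], there are optimal solutions $(x,y)$ and $s$ such that $x_a>0$ exactly when $\mathbf E_as_i=e_a$.

Let $X_{i,t}$ be the sum of $R_ax_a$ over the opportunities of $i$ before slot $t$. For $u\in(0,1)$, let $\pi_u$ use $(i,t,\mu)$ when

$$X_{i,t}+\sum_{\nu<\mu}x_{i,t,\nu}<u\le X_{i,t}+\sum_{\nu\le\mu}x_{i,t,\nu}.$$

By (1), the intervals of the successful modes partition $(X_{i,t},X_{i,t+1}]$. Thus $i$ is delivered before slot $t$ exactly when $u\le X_{i,t}$, and $\pi_u$ is a valid policy. For uniform $u$, it uses $a$ with probability at most $x_a$. It loses the set $L_u=\{i:X_{i,T+1}<u\}$.

Put $z_i=(1-X_{i,T+1})^+$. The greedy theorem for polymatroids [15] states that $\int_0^1D(\{i:z_i>u\})\,du$ is the maximum of $z\cdot v$ over all $v\ge0$ with $\sum_{i\in L}v_i\le D(L)$ for every $L$. For a maximizer $v$, primal feasibility gives

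$$\int_0^1D(L_u)\,du=z\cdot v\le\sum_Ly_L\sum_{i\in L}v_i\le\sum_Ly_LD(L).$$

Hence $\int_0^1J(\pi_u)\,du$ is at most the value of the program. That value therefore equals OPT, which proves item 3, and almost every $\pi_u$ is optimal. When $u$ is smaller than every positive $x_a(H_t)$, the policy $\pi_u$ is exactly the rule in item 4. ∎

### B. Proof of Lemma 2

*Budgets.* Fix a packet $i$ and a phase $j$. By (1), on the event $R_a=1$ the number $b_a$ equals the sum of $R_{a'}w_{a'}$ over the preceding opportunities of $i$. Each $b_a$ is either zero or equal to $b_{a'}+w_{a'}$ for some preceding $a'$. Induction gives $w_a\ge0$ and $W_i^j\le\beta_i^j$. If $\theta_a<1$, then $b_a+w_a=\beta_i^j$. Thus

$$\theta_a<1\text{ in phase }j\ \text{ and }\ R_a=1\quad\Longrightarrow\quad W_i^j=\beta_i^j.\tag{7}$$

*Doubling.* Suppose that $\theta_a=1$ at $H_t$ in phase $j-1$. The open set only grows. Hence, in every continuation where $a$ is critical in phase $j$, it was also critical in phase $j-1$, and $i$ has already joined $B$. So in phase $j$ we have $\sigma_a=0$ on every sample, and $w_a=0$.

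It follows that $W_i^j>0$ requires a successful $a$ with $\theta_a<1$ in phase $j-1$. By (7),

$$W_i^j\le2W_i^{j-1}\qquad(j\ge1).\tag{8}$$

*Credits and their estimates.* In phase $j$,

$$\Delta_i^j=\sum_{a'\in\mathcal A_i}\sigma_{a'}\mathbf 1\{U_i^j\le\theta_{a'}\}.$$

At most one opportunity of $i$ is critical, so $\sigma_{a'}$ does not depend on $U_i^j$. The term for $a'$ vanishes unless $R_{a'}=1$, and its expectation under $\mathbf E_{a'}$ is $\theta_{a'}\mathbf E_{a'}\sigma_{a'}$. This differs from $w_{a'}$ by at most the error in $\hat{\mathbf E}_{a'}\sigma_{a'}$. Let $\zeta_i^j$ be the sum of these errors over $a'\in\mathcal A_i$. Then

$$\mathbf EW_i^j\le\mathbf E\Delta_i^j+\mathbf E\zeta_i^j.\tag{9}$$

On the event $R_a=1$, where $a\in\mathcal A_i$, only $a$ and the later opportunities of $i$ can be critical. The conditioning event of each such $a'$ is either contained in that of $a$ or disjoint from it. Within one slot this follows from (1). The tower property gives

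$$\mathbf E_a\Delta_i^j\le\mathbf E_aW_i^j+\mathbf E_a\zeta_i^j.\tag{10}$$

*Lost packets.* Suppose that $\pi$ loses $i\notin L_0$. By (1), no open opportunity of $i$ succeeds. Its last successful opportunity $a$ is therefore critical in phase $\bar\jmath$.

If $\theta_a<1$ in that phase, then (7) gives $W_i^{\bar\jmath}=\beta_i^{\bar\jmath}\ge\delta e_a/3$ on every sample drawn for $a$. Step 3 would then open $a$, a contradiction. Hence $\theta_a=1$ and $i\in B'$. Since also $L_0\subseteq B'$, the distortion of $\pi$ is at most $D(B')$.

*Proof of (4).* Put $W_i=\sum_jW_i^j$, and let $\zeta_a$ be the sum of the errors of the estimates made at $a$. Every open $a\in\mathcal A_i$ passed the test in Step 1 or in Step 3. Since $1/(1-\delta)\le3/\delta$,

$$e_a\le\mathbf E_a\Big[\frac{S_i}{1-\delta}+\frac{3W_i}{\delta}\Big]+\frac3\delta\,\zeta_a.$$

By (3), the expected transmission cost is at most

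$$\frac{\mathbf E|S|}{1-\delta}+\frac3\delta\Big(\sum_i\mathbf EW_i+\mathbf E\zeta\Big).$$

Applying (9) and adding the distortion proves (4).

*Proof of (5).* If $a$ is opened in Step 1, then $\Delta_i=0$ whenever $R_a=1$, and (5) holds. Otherwise $\hat{\mathbf E}_aS_i<(1-\delta)e_a$. Let $j^*$ be the last phase at whose start $a$ is not open. Later phases give $i$ no credit when $R_a=1$. By (8) and (10),

$$\mathbf E_a\Delta_i\le\beta_i^0+2\,\mathbf E_a\sum_{j<j^*}W_i^j+\mathbf E_a\sum_j\zeta_i^j.$$

We have $\beta_i^0\le\delta e_a/3$. The middle sum is empty if $j^*=0$. Otherwise its estimate is below $\delta e_a/3$, because $a$ was not opened in phase $j^*-1$.

Thus $\mathbf E_a[S_i+\Delta_i]$ is at most $(1-\delta)e_a+\delta e_a$ plus error terms. These terms come from distinct estimates and have coefficients at most two, so they total at most $2\mathbf E_a\zeta$. ∎

### C. Proof of Theorem 3

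Divide the GOPs into $\nu$ classes by their index modulo $\nu$. The GOPs in one class occupy disjoint slots. Within each class, predict channel transitions and DU sizes by Laplace's add-one rule, with one set of counts for each channel state and each DU position.

Condition on the earlier GOPs of the class and on the initial channel state of GOP $g$. Let $P_g$ be the true law of its scenario and $\hat P_g$ the predicted law. The latter is simulated by updating the counts along the sample, and its support contains that of $P_g$. The scheduler applies Theorem 2 to $\hat P_g$.

For every policy, the expected costs under the two laws differ by at most $J_{\max}\tau_g$, where $\tau_g$ is their total variation distance. The true expected cost for GOP $g$ is therefore at most

$$(1+\varepsilon)\mathrm{OPT}(P_g)+\eta+3J_{\max}\tau_g.$$

Costs add over GOPs. Given the history of GOP $g$, observations of other GOPs carry no information about its future. Hence $\sum_g\mathbf E\,\mathrm{OPT}(P_g)=\mathrm{OPT}_G$.

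It remains to bound $\sum_g\mathbf E\tau_g$, which is a standard argument in universal prediction [16]. To a string of length $x$ over $b$ symbols, with counts $x_1,\dots,x_b$, Laplace's rule assigns probability

$$\binom{x+b-1}{b-1}^{-1}\binom{x}{x_1,\dots,x_b}^{-1}.$$

This is at least $(x+1)^{-b}$ times the probability of the string under any i.i.d. law. The erasures have the same conditional law under $P_g$ and $\hat P_g$. Multiplying over all sets of counts gives

$$\sum_g\mathbf E\,\mathrm{KL}(P_g\|\hat P_g)=\mathbf E\sum_g\ln\frac{P_g(\omega_g)}{\hat P_g(\omega_g)}\le\nu k_0\ln(GT+1).$$

The Pinsker and Cauchy–Schwarz inequalities now give $\sum_g\mathbf E\tau_g\le\sqrt{\nu k_0G\ln(GT+1)/2}$. ∎

### D. Proof of Theorem 4

It is PSPACE-hard to decide a quantified formula $\mathsf Q_1b_1\cdots\mathsf Q_kb_k\,\psi(b)$ with $\psi$ in disjunctive normal form [17]. Let $v_j(b_1,\dots,b_j)$ be its truth value once the first $j$ variables are fixed.

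Every packet has impact 2 and a slot of its own. A slot is either in outage or lossless, with cost 1 or 3. The first packets, which have no ancestors, appear in the order

$$X_0,\ P_1,\ N_1,\ X_1,\ \dots,\ P_k,\ N_k,\ X_k.$$

Each $X_j$ can always be sent, at cost 3. Exactly one of the literal packets $P_j,N_j$ can be sent, at cost 1, according to an independent fair bit $b_j$.

Bonus packets follow. Each can be sent at cost 1 with a specified probability, independently of everything else. Put $w_j=8^{j-k}$. Put $\tau_j=3/4$ if $j<k$ and $\mathsf Q_{j+1}=\forall$, and $\tau_j=1/4$ otherwise. The bonus packets are:

- for each $j\le k$, one with parent $X_j$ and probability $1-\tau_jw_j$;
- for each $j<k$, one with parents $X_j,X_{j+1}$ and probability $w_j$;
- for each term of $\psi$, one whose parents are $X_k$ and the literals of the term, with probability $w_k$.

This defines a three-state Markov channel. An optimal policy sends every available literal, and sends an available bonus exactly when its parents were delivered. Let $x_j(b_1,\dots,b_j)$ indicate that $X_j$ is sent, and let $x_{k+1}$ be the number of satisfied terms. Expected quality minus cost is

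$$k+\mathbf E\sum_{j=0}^kw_jx_j(x_{j+1}-\tau_j).$$

Up to a positive factor, the coefficient of $x_j(b_1,\dots,b_j)$ is

$$w_j\big(\mathbf E[x_{j+1}\mid b_1,\dots,b_j]-\tau_j\big)+w_{j-1}x_{j-1},$$

where the last term is absent for $j=0$ and otherwise lies in $[0,w_j/8]$.

Suppose that $j=k$, or that $x_{j+1}=v_{j+1}$. The first term is then at least $w_j/4$ when $v_j=1$, and at most $-w_j/4$ when $v_j=0$. Backward induction shows that every optimal policy has $x_j=v_j$. In particular, $X_0$ is sent exactly when the formula is true. ∎

### E. Proof of Theorem 5

Let $\alpha=\rho(1)$. Let $y_0\ge1$ be the first integer with $\beta:=\rho(y_0+1)-\rho(y_0)>\alpha$, and put $\gamma=(\beta-\alpha)/8$. We reduce from maximum cut in a cubic graph $(V,E)$, which is NP-hard to approximate within some constant factor [18].

Each vertex $v$ has a slot. It contains $y_0-1$ dummy packets of impact $\beta$ and two packets $(v,0),(v,1)$ of impact $\alpha+4\gamma$. Each edge $uv$ has two packets of impact $\alpha+\gamma$, each alone in a later slot. One has parents $(u,0),(v,1)$, and the other has parents $(u,1),(v,0)$.

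It is optimal to send an edge packet exactly when its parents were delivered, for a net gain of $\gamma$. Each vertex packet has three children, so its marginal worth lies in $[\alpha+4\gamma,\alpha+7\gamma]\subset(\alpha,\beta)$.

Consider a vertex slot. If fewer than $y_0$ packets are sent, adding one is profitable. If all $y_0+1$ are sent, dropping a vertex packet is profitable. If exactly $y_0$ are sent and a dummy is missing, exchanging a vertex packet for it is profitable. An optimal schedule therefore sends all dummies and exactly one of $(v,0),(v,1)$.

These choices define a cut, and each cut edge gains $\gamma$. The optimal cost is thus

$$C_\rho|V|-\gamma\cdot\mathrm{maxcut},$$

where $C_\rho$ depends only on $\rho$. Since $\mathrm{maxcut}\ge3|V|/4$, a $(1+\varepsilon)$-approximation of this cost determines the maximum cut within relative error $4\varepsilon C_\rho/(3\gamma)$. This is NP-hard for a sufficiently small constant $\varepsilon$. ∎
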